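\documentclass[12pt]{amsart}
\usepackage[text={6in,8in},centering,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1} }

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title[Equilibria of dynamic feedback on symmetric spaces]{Equilibria of Dynamic Feedback on Symmetric Spaces: how much does the twist save?}
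\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A dynamic feedback whose state space is a twisted fibre bundle over the plant state space $M$ can have fewer unwanted equilibria than any feedback on a trivial bundle. We find a limit to this saving when $M$ is a compact symmetric space of rank $r$ and the controller space is a finite-dimensional manifold with finite total mod $2$ Betti number. Whatever the bundle, a closed loop with a Morse--Lyapunov function has at least $2^r$ equilibria. If the monodromy acts on the mod $2$ homology of the fibre through a $2$-group, then for any closed loop stabilizing a point or a fibre, the complement of the basin has total mod $2$ Betti number at least $2^r-1$. For fully actuated plants, both bounds are attained on Grassmannians, spheres, tori, unitary and symplectic groups, and their products. On the Grassmannian of $k$-planes in $N$-space, $k\le N/2$, the optimum is thus $2^k$ equilibria, whereas trivial bundles require at least $\binom Nk$.
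\end{abstract}

\maketitle

\section{Introduction}

A state feedback on a closed manifold $M$ of positive dimension cannot be globally stabilizing~\cite{BB}, and Morse theory says by how much it fails. If a Morse function is nonincreasing along the closed loop, then the number of equilibria is at least the sum of the Betti numbers of $M$. The same holds for a \emph{dynamic} feedback evolving on a product $M\times U$, when the Morse function is proper and bounded below.

Belabbas and Ko~\cite{BK} drew attention to a further design parameter: the closed loop can evolve on a twisted bundle $p:E\to M$ with fibre $U$. For connected $U$, they proved that global stabilization still requires $M$ to be contractible. They also proved that if $M$ is closed and $\dim U\ge1$, then only on a twisted bundle can the basin be the complement of a single point. Their results say that some initial states must be given up, but not how complicated the set of these states must be. The usual count does not answer this, because twisting destroys homology. For instance, the Hopf bundle replaces $\C P^n$, whose total Betti number is $n+1$, by a sphere. A lower bound has to hold for all fibres, of all dimensions, and for all ways of attaching them to $M$.

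We prove such a bound when $M$ is a compact symmetric space. This class contains the configuration spaces of serial arms (tori), of rigid bodies ($SO(3)$), of planar formations ($\C P^n$) and of subspace tracking problems (Grassmannians), and it is closed under products. For closed loops with a Morse--Lyapunov function and fibres with finite mod $2$ homology, at least $2^r$ equilibria remain, where $r$ is the rank of $M$. On a Grassmannian with a fully actuated plant, a controller that stores an orthonormal frame of the current plane achieves this number.

Among related works in control, Koditschek~\cite{Kod} used Morse functions to design almost global feedback, and Baryshnikov~\cite{Bar} bounded the Betti numbers of the set on which a globally stabilizing state feedback is discontinuous. Local obstructions for control systems on fibre bundles are compared in~\cite{Kv,JSJ}. In geometry, the inequality between $2^r$ and the total mod $2$ Betti number of $M$ itself follows from the work of Chen and Nagano~\cite{CN88}, who also introduced the polars that we use below~\cite{CN78}.

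The closest earlier result is algebraic. VandeBogert~\cite{VdB} proved that over a regular local ring of dimension $r$ and characteristic $2$, a finite free complex with nonzero homology of finite length has rank at least $2^r$. Applied to the group ring of $\Z^r$, this shows that a closed manifold fibring over an $r$-torus has total mod $2$ Betti number at least $2^r$, with no condition on the monodromy. We regard the cases where the loop space homology of $M$ is a polynomial or Laurent polynomial ring as essentially covered by that work. We also borrow its method, which goes back to Walker~\cite{Wal}: form a tensor square and study the exchange of the two factors. Proposition~\ref{prop:square} below is a geometric form of this idea. The loop space homology of a Grassmannian is in general not a regular ring. For complex $k$-planes one can repair this by passing to the frame bundle, but that may cost a factor $2^k$, which is the whole bound. Our main new ingredient, Proposition~\ref{prop:polar}, avoids the loss and applies to every compact symmetric space.

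Throughout, manifolds are smooth, finite-dimensional, second countable and without boundary. Homology has coefficients in $\F_2$ unless stated otherwise, and $b(W)=\sum_i\dim H_i(W)$. We write $b(W,W_0)$ and $b(W,W_0;\cL)$ for the same sum for a pair, and for a pair with coefficients in a local system $\cL$ of $\F_2$-vector spaces.

\section{On dynamic feedback, equilibria and exceptional sets}

We use the setting of~\cite{BK}, but keep the state of the controller distinct from the input it produces.

\begin{definition}[Dynamic feedback]\label{def:fb}
A dynamic feedback for the plant $\dot x=f(x,v)$ on $M$ consists of a smooth fibre bundle $p:E\to M$, a smooth input law $v=\kappa(z)$ on $E$, and a smooth vector field $f_{cl}$ on $E$ such that
\[
dp\big(f_{cl}(z)\big)=f\big(p(z),\kappa(z)\big).
\]
The fibre $U$ is nonempty and satisfies $b(U)<\infty$. It need not be compact or connected.
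\end{definition}

Our lower bounds hold for every vector field on $E$, so the plant plays no role in them. For the constructions we take the plant to be \emph{fully actuated}: $f(x,v)=f_0(x)+\sum_iv_if_i(x)$, where the $v_i$ are arbitrary real numbers and the $f_i(x)$ span $T_xM$ at every $x$. Every vector field on $E$ is then a closed loop, with $\kappa(z)$ the least-norm solution of the equation in Definition~\ref{def:fb}.

\begin{definition}
A \emph{Morse--Lyapunov function} for $f_{cl}$ is a proper Morse function $V:E\to[0,\infty)$ with $dV(f_{cl})\le0$.
\end{definition}

The potential of a gradient flow and the energy of a damped mechanical system are examples, provided they are proper, nonnegative and have nondegenerate critical points.

\runin{Stabilization and the exceptional set.}
Fix $x^*\in M$ and let $U^*=p^{-1}(x^*)$. The \emph{basin} $\cB$ of a closed set $A\subseteq E$ is the set of initial states whose solutions exist for all $t\ge0$ and eventually remain in any given neighborhood of $A$. The set $A$ is asymptotically stable if it is Lyapunov stable and $\cB$ is a neighborhood of $A$. In that case $A$ is forward invariant, $\cB$ is open, and the flow eventually carries each compact subset of $\cB$ into any given neighborhood of $A$.

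\begin{definition}
A dynamic feedback \emph{strongly} stabilizes $x^*$ if some $A=\{z^*\}\subseteq U^*$ is asymptotically stable, and \emph{weakly} stabilizes $x^*$ if $A=U^*$ is asymptotically stable. In both cases the \emph{exceptional set} is $Z=E-\cB$. We denote by $b_c(Z)$ the total dimension of its compactly supported \v{C}ech cohomology with coefficients in $\F_2$.
\end{definition}

The $1$-point almost global stabilization of~\cite{BK} is the case where $Z$ is a point, and then $b_c(Z)=1$.

The homology groups $H_*(p^{-1}(x))$ form a local system $\cH$ on $M$, of rank $b(U)$. We call a local system of finite rank \emph{unipotent} if its monodromy group on each component is a $2$-group, and we call a bundle unipotent if $\cH$ is. This is automatic when $\pi_1(M)$ is a finite $2$-group, as for every Grassmannian of dimension greater than one. It also holds when the structure group is a Lie group whose number of components is a power of $2$.

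\section{Statement of the main results}

The \emph{rank} of a compact connected Riemannian symmetric space is the dimension of its maximal flat tori. It is additive under products. We prove two lower bounds.

\begin{theorem}\label{th:main1}
Let $M$ be a compact connected symmetric space of rank $r$. Every dynamic feedback on $M$ that admits a Morse--Lyapunov function has at least $2^r$ equilibria.
\end{theorem}

The second bound concerns arbitrary closed-loop dynamics, at the price of a condition on the bundle.

\begin{theorem}\label{th:main2}
Let $M$ be a compact connected symmetric space of rank $r$. If a dynamic feedback on a unipotent bundle weakly or strongly stabilizes $x^*\in M$, then its exceptional set satisfies $b_c(Z)\ge 2^r-1$.
\end{theorem}

Neither bound can be improved. Let $\K$ stand for $\R$, $\C$ or $\mathbb H$.

\begin{theorem}\label{th:main3}
Let $M$, of rank $r$, be a product of spaces from the following list:
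\begin{enumerate}
\item the Grassmannians $\Gr_k(\K^N)$ and the oriented Grassmannians $\Gr^+_k(\R^N)$, with $1\le k\le N/2$, of rank $k$;
\item the groups $U(k)$, $SU(k+1)$ and $Sp(k)$, with $k\ge1$, of rank $k$.
\end{enumerate}
For every fully actuated plant on $M$ and every $x^*\in M$, there is a dynamic feedback, on a unipotent bundle with closed fibre, that strongly stabilizes $x^*$, admits a Morse--Lyapunov function, and has exactly $2^r$ equilibria, all hyperbolic. Its exceptional set has measure zero and $b_c(Z)=2^r-1$.
\end{theorem}

The list contains the spheres, the circle, the projective spaces over $\K$ and $SO(3)=\R P^3$. The fibre that we use is connected, unless $M$ has an unoriented real Grassmannian as a factor.

On a trivial bundle we have $b(E)=b(M)b(U)\ge b(M)$, so a closed loop with a Morse--Lyapunov function has at least $b(M)$ equilibria. The table compares this bound with the optimum over all bundles.
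\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
$M$ & trivial bundles, at least & all bundles, exactly\\ \hline
$\Gr_k(\K^N)$, $k\le N/2$ & $\binom Nk$ & $2^k$\\
$(\C P^n)^k$ & $(n+1)^k$ & $2^k$\\
$SO(3)^k$ & $4^k$ & $2^k$\\
$(S^n)^k$, $U(k)$, $Sp(k)$ & $2^k$ & $2^k$
\end{tabular}
\end{center}
Thus twisting removes the dependence on the ambient dimension in these examples, but the exponential dependence on the rank remains.

We close this section with two examples that explain the form of the statements. First, the assumption $b(U)<\infty$ is needed. The covering $\R^r\to(S^1)^r$ has fibre $\Z^r$, and its total space carries a globally stable gradient flow.

Second, Theorem~\ref{th:main2} is false with rational coefficients. Let $E$ be the circle bundle over $(S^1)^8$ with Euler class $\sum_{i=1}^4dx_{2i-1}\wedge dx_{2i}$. By the Gysin sequence and the hard Lefschetz theorem, its total rational Betti number is $2\big(\binom83+\binom84\big)=252$. This is the computation behind the examples of Iyengar and Walker~\cite{IW}. Since $E$ is orientable, Proposition~\ref{prop:dyn}(ii) below also holds over $\mathbb Q$. For any strong stabilization on $E$, the exceptional set therefore has total rational Betti number $251<2^8-1$.

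We do not determine the optimum for every symmetric space; $SO(7)$ is one case left open. For weak stabilization we claim only the lower bound.

\section{Background on algebraic topology and symmetric spaces}

We collect the known results on which the proofs rest.

\begin{lemma}\label{lem:basic}
Let $B$ be a manifold, $B_0$ a possibly empty submanifold, and $\cL$ a local system of finite rank on $B$.
\begin{enumerate}
\item[(i)] If $W\to B$ is a fibre bundle whose fibre homology is $\cL$, and $W_0$ is the preimage of $B_0$, then $b(W,W_0)\le b(B,B_0;\cL)$.
\item[(ii)] If $\cL$ is unipotent, then $b(B,B_0;\cL)\le b(B,B_0)\rank\cL$.
\item[(iii)] If $B$ has a proper Morse function that is bounded below and has $c$ critical points, then $b(B;\cL)\le c\rank\cL$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the Serre spectral sequence. For (ii), a finite $2$-group acting on a nonzero $\F_2$-vector space fixes a nonzero vector. Hence on each component $\cL$ has a filtration whose quotients are constant of rank one, and the long exact sequences give the bound. In (iii), $B$ is homotopy equivalent to a CW complex with $c$ cells~\cite[Theorem 3.5]{Mil}, whose cellular chains with coefficients in $\cL$ have dimension $c\rank\cL$.
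\end{proof}

For an involution $\tau$ of $X$, we denote its fixed set by $X^\tau$.

\begin{theorem}[Smith inequality]\label{th:smith}
Let $\tau$ be a smooth involution of a manifold $X$, and let $X_0$ be a properly embedded invariant submanifold, possibly empty. Then $b(X^\tau,X_0^\tau)\le b(X,X_0)$.
\end{theorem}

See~\cite[Chapter III]{Bre} for finite-dimensional complexes and~\cite{Ill} for equivariant triangulations. Compactness is not required.

For symmetric spaces we refer to~\cite[Chapters IV and V]{Hel}. Let $M$ be a compact connected symmetric space, $G$ the identity component of its isometry group, and $\fg$ the Lie algebra of $G$. We denote by $s_y$ the geodesic symmetry at $y\in M$. It is an involution with $y$ as an isolated fixed point, and $gs_yg^{-1}=s_{gy}$ for every isometry $g$. An element of $\fg$ vanishes at $y$, as a Killing field, if and only if it is fixed by $\Ad s_y$.

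Set $\sigma=s_{x^*}$, and let $\fg=\fk\oplus\fp$ be the decomposition into the $+1$ and $-1$ eigenspaces of $\Ad\sigma$. The identity component $K$ of the stabilizer of $x^*$ has Lie algebra $\fk$ and commutes with $\sigma$. The map
\[
\Exp:\fp\to M,\qquad \Exp\xi=e^\xi x^*,
\]
is $K$-equivariant and satisfies $\sigma(\Exp\xi)=\Exp(-\xi)$. Fix a maximal abelian subspace $\fa\subseteq\fp$. Its dimension is the rank $r$, and $T=\Exp\fa$ is a torus, the quotient of $\fa$ by a lattice. Since $\sigma$ acts on $T$ by inversion,
\begin{equation}\label{eq:2r}
|T\cap M^\sigma|=2^r.
\end{equation}
The components of $M^\sigma$ are closed submanifolds, called \emph{polars}. One of them is $\{x^*\}$.

Finally, we need the mod $2$ homology of the orbits of an isotropy representation~\cite{BS}; see also~\cite{TK}.

\begin{theorem}[Bott--Samelson]\label{th:BS}
Let $\fg'=\fk'\oplus\fp'$ be the eigenspace decomposition of a compact Lie algebra under an involutive automorphism, and let $\fa'$ be a maximal abelian subspace of $\fp'$. If $O\subseteq\fp'$ is an orbit of the connected group generated by $\exp(\operatorname{ad}\fk')$, then $b(O)=|O\cap\fa'|$.
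\end{theorem}

The theorem is usually stated for semisimple $\fg'$. A centre only translates the orbit by an element of $\fa'$.

\section{Proof of the results}

We first pass from the closed loop to the topology of $E$.

\begin{proposition}\label{prop:dyn}
Consider a dynamic feedback on $p:E\to M$.
\begin{enumerate}
\item[(i)] Every critical point of a Morse--Lyapunov function is an equilibrium.
\item[(ii)] If $A=\{z^*\}$ or $A=U^*$ is asymptotically stable, then $b_c(Z)=b(E,A)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) At a critical point $z$ of $V$, the nonpositive function $dV(f_{cl})$ vanishes, so it has a maximum there. Its differential at $z$ is $\operatorname{Hess}_zV(f_{cl}(z),\cdot)$, which must therefore be zero. The Hessian is nondegenerate, so $f_{cl}(z)=0$.

(ii) Let $\mathcal N\subseteq\cB$ be a tubular neighborhood of $A$. A relative cycle of $(\cB,A)$ has compact support and $A$ is forward invariant, so the flow deforms the cycle into one of $(\mathcal N,A)$. As $H_*(\mathcal N,A)=0$, we get $H_*(\cB,A)=0$, and thus $H_*(E,A)\simeq H_*(E,E-Z)$. By duality~\cite[Chapter VIII, \S7]{Dold}, $H_i(E,E-Z)\simeq\check H_c^{\dim E-i}(Z)$.
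\end{proof}

Both lower bounds now reduce to the following statement about bundles.

\begin{theorem}\label{th:top}
Let $M$ be a compact connected symmetric space of rank $r$, and let $p:E\to M$ be a smooth fibre bundle whose fibre satisfies $1\le b(U)<\infty$. Let $\cL=(\sigma\circ p)^*\cH$, a local system of rank $b(U)$ on $E$. Then
\[
b(E;\cL)\ge2^r\,b(U)\qquad\text{and}\qquad b(E,U^*;\cL)\ge(2^r-1)\,b(U).
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{th:main1} and~\ref{th:main2}, assuming Theorem~\ref{th:top}]
Suppose that there are $c<\infty$ equilibria and a Morse--Lyapunov function. By Proposition~\ref{prop:dyn}(i) and Lemma~\ref{lem:basic}(iii),
\[
2^r\,b(U)\le b(E;\cL)\le c\,b(U),
\]
which proves Theorem~\ref{th:main1}. If the bundle is unipotent, then so is $\cL$, and Lemma~\ref{lem:basic}(ii) gives $b(E)\ge2^r$ and $b(E,U^*)\ge2^r-1$. Since $b(E,\{z^*\})=b(E)-1$, Theorem~\ref{th:main2} follows from Proposition~\ref{prop:dyn}(ii).
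\end{proof}

\subsection{Proof of Theorem~\ref{th:top}}

We estimate the homology of $p^{-1}(M^\sigma)$ from above and then from below.

\runin{The upper estimate: squaring the bundle.}
This step holds for any involution of any connected manifold.

\begin{proposition}\label{prop:square}
Let $\sigma$ be a smooth involution of $M$ fixing $x^*$, and let $\cL=(\sigma\circ p)^*\cH$. Then
\[
b\big(p^{-1}(M^\sigma)\big)\le b(E;\cL)\qquad\text{and}\qquad b\big(p^{-1}(M^\sigma),U^*\big)\le b(E,U^*;\cL).
\]
\end{proposition}

\begin{proof}
Consider
\[
X=\{(z,w)\in E\times E: p(w)=\sigma(p(z))\}.
\]
The projection $(z,w)\mapsto z$ exhibits $X$ as the pullback of $p$ along $\sigma\circ p$. Hence $X$ is a manifold and a bundle over $E$, with fibre homology $\cL$. The preimage of $U^*$ is $X_0=U^*\times U^*$. By Lemma~\ref{lem:basic}(i),
\[
b(X)\le b(E;\cL)\qquad\text{and}\qquad b(X,X_0)\le b(E,U^*;\cL).
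\]
Because $\sigma^2=\mathrm{id}$, the map $\tau(z,w)=(w,z)$ is an involution of $X$, and it preserves $X_0$. Its fixed points are the pairs $(z,z)$ with $p(z)\in M^\sigma$. Thus $(X^\tau,X_0^\tau)$ is homeomorphic to $(p^{-1}(M^\sigma),U^*)$, and Theorem~\ref{th:smith} gives both inequalities.
\end{proof}

Note that $\sigma$ need not lift to $E$.

\runin{The lower estimate: the contribution of a polar.}
An isolated point of $M^\sigma$ contributes exactly $b(U)$ to $b(p^{-1}(M^\sigma))$. For a torus all $2^r$ fixed points are isolated, and the proof is complete. In general the polars have positive dimension, and $E$ may be twisted over them. We show that each point of $T\cap M^\sigma$ nevertheless accounts for $b(U)$.

\begin{proposition}\label{prop:polar}
For every polar $C$, we have $b(p^{-1}(C))\ge|C\cap T|\,b(U)$.
\end{proposition}

The idea is to replace $C$ by a space of geodesics joining $x^*$ to $C$, over which every bundle pulled back from $M$ is trivial. We need two lemmas.

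For $y\in M^\sigma$ we have $\sigma s_y\sigma^{-1}=s_y$. Hence $\theta_y=s_y\sigma$ commutes with $\sigma$ and has square the identity. The fixed subalgebra of $\Ad\theta_y$ therefore splits as $\fk(y)\oplus\fp(y)$, with $\fk(y)\subseteq\fk$ and $\fp(y)\subseteq\fp$. For $g\in K$ we have $g\theta_yg^{-1}=\theta_{gy}$, so
\begin{equation}\label{eq:equiv}
\Ad(g)\,\fp(y)=\fp(gy).
\end{equation}
Let $K_y$ be the stabilizer of $y$ in $K$.

\begin{lemma}\label{lem:polar}
Let $y\in T\cap M^\sigma$, and let $C$ be the polar containing $y$. Then
\begin{enumerate}
\item[(i)] $C=Ky$;
\item[(ii)] the Lie algebra of $K_y$ is $\fk(y)$, and $\fa\subseteq\fp(y)$;
\item[(iii)] the component group $\pi_0(K_y)$ is a $2$-group.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The group $K$ is connected and commutes with $\sigma$, so $Ky\subseteq C$. The evaluation map $\fg\to T_yM$ is onto and intertwines $\Ad\sigma$ with $d\sigma_y$. It therefore maps $\fk$ onto the fixed space of $d\sigma_y$, which is $T_yC$. The compact orbit $Ky$ is thus open in $C$, and equals $C$.

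(ii) An element of $\fk$ is fixed by $\Ad\theta_y$ exactly when it is fixed by $\Ad s_y$, that is, when it vanishes at $y$. This proves the first claim. Write $y=\Exp\xi$ with $\xi\in\fa$. Then $s_y=e^\xi\sigma e^{-\xi}$, so
\[
\theta_y=e^\xi\,\sigma e^{-\xi}\sigma=e^{2\xi}.
\]
As $\fa$ is abelian, $\Ad\theta_y$ fixes $\fa$ pointwise.

(iii) Since $\sigma y=y$, we have $e^{\xi}x^*=e^{-\xi}x^*$. Hence $\theta_y=e^{2\xi}$ fixes $x^*$ and normalizes $K$. Let $K'$ be the centralizer of $\theta_y$ in $K$. It contains $K_y$ and has the same Lie algebra, so $\pi_0(K_y)$ is a subgroup of $\pi_0(K')$.

Let $K'_0$ be the identity component of $K'$, and let $\fm\subseteq\fk$ be the $-1$ eigenspace of $\Ad\theta_y$. The exponential map of the compact connected symmetric space $K/K'_0$ is onto, so $K=\exp(\fm)K'_0$. Each component of $K'$ therefore contains an element $g\in\exp\fm$. Conjugation by $\theta_y$ both fixes and inverts $g$, so $g^2=1$. Every element of the finite group $\pi_0(K')$ thus has order at most $2$.
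\end{proof}

Keep $y=\Exp\xi$, with $\xi\in\fa$, and $C$ as above. Set
\[
Y=\Ad(K)\,\xi\subseteq\fp,\qquad \Phi=\Ad(K_y)\,\xi .
\]
By Lemma~\ref{lem:polar}(i), $\Exp:Y\to C$ is an equivariant map between homogeneous spaces of $K$. It is the fibre bundle $K\times_{K_y}\Phi\to K/K_y$. Its monodromy on $H_*(\Phi)$ factors through $\pi_0(K_y)$, so this bundle is unipotent by Lemma~\ref{lem:polar}(iii).

\begin{lemma}\label{lem:count}
We have $b(Y)=|C\cap T|\,b(\Phi)$.
\end{lemma}

\begin{proof}
For $y'\in C$, let $\Phi_{y'}$ be the fibre of $Y$ over $y'$. It is an orbit of $K_{y'}$, diffeomorphic to $\Phi$. Write $y'=gy$ with $g\in K$. Since $\xi\in\fp(y)$, equation~\eqref{eq:equiv} gives
\[
\Phi_{y'}=\Ad(gK_y)\,\xi\subseteq\fp(y').
\]
Now let $y'\in C\cap T$. By Lemma~\ref{lem:polar}(ii), applied to $y'$, the space $\fa$ lies in $\fp(y')$, and it is maximal abelian there because it is so in $\fp$. By the same lemma, each component of $\Phi_{y'}$ is an orbit of the connected group with Lie algebra $\fk(y')$. We apply Theorem~\ref{th:BS} to $\fk(y')\oplus\fp(y')$ and sum over the components, which yields
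\[
|\Phi_{y'}\cap\fa|=b(\Phi_{y'})=b(\Phi).
\]
Finally, $\Exp$ maps $Y\cap\fa$ into $C\cap T$. Theorem~\ref{th:BS}, applied to $\fg=\fk\oplus\fp$, then gives
\[
b(Y)=|Y\cap\fa|=\sum_{y'\in C\cap T}|\Phi_{y'}\cap\fa|=|C\cap T|\,b(\Phi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:polar}]
We may assume that $C$ meets $T$. Choose $y\in C\cap T$, form $Y$ and $\Phi$ as above, and let
\[
W=\{(\eta,z)\in Y\times E:\Exp\eta=p(z)\}.
\]
We look at the two projections of $W$.

Over $Y$, the space $W$ is the pullback of $E$ along $\Exp:Y\to M$. This map is null-homotopic, through $\eta\mapsto\Exp(t\eta)$ for $0\le t\le1$. Hence $W$ is homeomorphic to $Y\times U$, and $b(W)=b(Y)\,b(U)$.

Over $p^{-1}(C)$, the space $W$ is the pullback of the unipotent bundle $Y\to C$. By parts (i) and (ii) of Lemma~\ref{lem:basic}, $b(W)\le b(\Phi)\,b(p^{-1}(C))$.

Combining these facts with Lemma~\ref{lem:count}, we obtain
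\[
|C\cap T|\,b(\Phi)\,b(U)=b(W)\le b(\Phi)\,b(p^{-1}(C)),
\]
and we divide by $b(\Phi)$.
\end{proof}

We now sum Proposition~\ref{prop:polar} over the polars and use~\eqref{eq:2r}. Summing over all of them, and then over all but $\{x^*\}$, gives
\[
b\big(p^{-1}(M^\sigma)\big)\ge2^r\,b(U),\qquad b\big(p^{-1}(M^\sigma),U^*\big)\ge(2^r-1)\,b(U).
\]
Together with Proposition~\ref{prop:square}, this proves Theorem~\ref{th:top}.\qed

\medskip
For example, the polars of $\Gr_k(\C^N)$, $k\le N/2$, are the products $\Gr_j(\C^k)\times\Gr_{k-j}(\C^{N-k})$ for $0\le j\le k$. The $j$th one contains $\binom kj$ points of $T$, and the sum above is $\sum_j\binom kj=2^k$.

\subsection{Proof of Theorem~\ref{th:main3}}

We start with a single factor, of rank $k$. Let
\[
E=\St_k(\K^N)=\{Q\in\K^{N\times k}:Q^*Q=I\}
\]
be the manifold of orthonormal $k$-frames. For a Grassmannian, $p(Q)$ is the plane spanned by the columns of $Q$, with its orientation in the oriented case. This is a principal bundle with group $O(k)$, $SO(k)$, $U(k)$ or $Sp(k)$, so it is unipotent. For the groups, we let $p$ be one of the diffeomorphisms
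\[
\St_k(\C^k)\simeq U(k),\qquad\St_k(\C^{k+1})\simeq SU(k+1),\qquad\St_k(\mathbb H^k)\simeq Sp(k).
\]
Let $Q_0$ be the standard frame. After composing $p$ with an isometry of $M$, we may assume that $p(Q_0)=x^*$.

We use a classical height function (compare~\cite{Fra}), and include the short computation. Choose $0<d_1<\dots<d_k$, let $D=Q_0\operatorname{diag}(d_1,\dots,d_k)$, and set
\[
V(Q)=\sum_{j=1}^kd_j\,(1-\operatorname{Re}Q_{jj})=\sum_{j=1}^kd_j-\operatorname{Re}\tr(D^*Q).
\]

\runin{Critical points.}
The normal space of $E$ at $Q$ consists of the matrices $QS$ with $S$ Hermitian. Hence $Q$ is critical if and only if $D=QS$ for such an $S$. In that case $S^2=D^*D=\operatorname{diag}(d_j^2)$. Since $S$ commutes with $S^2$ and the $d_j^2$ are distinct, $S=\operatorname{diag}(\lambda_j)$ with $\lambda_j=\pm d_j$. The critical points are therefore the $2^k$ frames $Q_0\operatorname{diag}(\pm1,\dots,\pm1)$.

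\runin{Nondegeneracy.}
A tangent vector at a critical point $Q$ can be written $\Delta=Q\Omega+R$, with $\Omega^*=-\Omega$ and $Q^*R=0$. Differentiating $Q^*Q=I$ twice along a curve shows that the Hessian of $V$ is
\[
\operatorname{Re}\tr(S\Delta^*\Delta)=\sum_{i<j}(\lambda_i+\lambda_j)|\Omega_{ij}|^2+\sum_j\lambda_j\big(|\Omega_{jj}|^2+|R_j|^2\big),
\]
where $R_j$ is the $j$th column of $R$. No coefficient vanishes, so $V$ is a Morse function. The Hessian is positive definite at $Q_0$. At any other critical point some $\lambda_j$ is negative, and this gives a negative direction: we use $R_j$ if $N>k$, and $\Omega_{jj}$ if $N=k$, in which case $\K\ne\R$.

\runin{The closed loop.}
We take the negative gradient flow
\[
\dot Q=D-\tfrac12\,Q\,(Q^*D+D^*Q).
\]
For a product of factors, we take the product of the bundles and of the flows, and the sum of the functions $V$. The result is a gradient flow on a closed manifold with exactly $2^r$ equilibria, all hyperbolic. It is a closed loop because the plant is fully actuated. Exactly one equilibrium is asymptotically stable, and it lies over $x^*$. The exceptional set is the union of the stable manifolds of the others, so it has measure zero. Finally, $b_c(Z)=b(E)-1\le2^r-1$ by Proposition~\ref{prop:dyn}(ii) and Lemma~\ref{lem:basic}(iii), and Theorem~\ref{th:main2} gives the reverse inequality.\qed

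\end{document}
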